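# ON THE LIMIT LAWS OF THE MAXIMUM DEVIATION OF THE SAMPLE DENSITY UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $X_1,\dots,X_n$ have a common density $f$, and suppose only that any $k=k(n)$ of them are independent. We call this a *$k$-wise independent sample*; its joint law may change with $n$. We study the estimate

$$f_n(x)=(\tau/n)\sum_{l=1}^n G(x,\tau(x-X_l))\tag{1.1}$$

of Woodroofe [14] at the $N=2[\tau]+1$ points $x_i=i/\tau$, $|i|\le\tau$. Throughout, $f$ is positive and Hölder continuous near $[-1,1]$, the kernel $G$ is bounded, non-negative and zero for $|y|\ge\frac12$, and $\tau\to\infty$ with $\tau^\gamma=o(n)$ for some $\gamma>1$. Define $w$ by $2N\phi(w)/w=1$, where $\phi$ is the standard normal density, and put

$$Y_i=\Big(\frac n\tau\Big)^{1/2}\frac{f_n(x_i)-Ef_n(x_i)}{\|G(x_i,\cdot)\|_2\,f(x_i)^{1/2}},\qquad z_i=w(|Y_i|-w),\qquad M_n=\max_i z_i .\tag{1.2}$$

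For independent observations, Theorem 4.1 of [14] shows that $P(M_n<x)\to\Lambda(x)=\exp(-e^{-x})$. Its proof examines only a few of the $Y_i$ at a time. We ask how many observations at a time must be independent, and what replaces $\Lambda$ when fewer are.

The answer depends on $\kappa=\lim k/\log\tau$ through a spectral gap. Let $\mathcal L(r)$ be the class of positive tempered measures on $R^1$ whose Fourier transform agrees on $(-r,r)$ with that of Lebesgue measure. The main result, Theorem 3.1, finds all mixed Poisson (Cox) limits of the point process $\Pi_n=\sum_i\delta_{z_i}$ for $1<\kappa<\infty$. When $\kappa>2$, the Cox process with random intensity $e^{-z}\lambda(dz)$ is a possible limit if and only if

$$\lambda\in\mathcal L\big((\kappa/2-1)^{1/2}\big)\ \text{ with probability one},\qquad E\lambda\in\mathcal L\big((\kappa-1)^{1/2}\big).\tag{1.3}$$

When $1<\kappa\le2$, the condition is that some member of $\mathcal L((\kappa-1)^{1/2})$ dominate $E\lambda$. In particular, although $f$ and $G$ may be smooth, $M_n$ can have a limit law carried by a lattice of span $\Delta=2\pi(\kappa-1)^{-1/2}$.

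We do not determine whether limits other than Cox processes occur. The following conclusions of Section 4, however, cover all $k$-wise independent samples.

* The limit $\Lambda$ is guaranteed if and only if $k/\log\tau\to\infty$.
* For $1<\kappa<\infty$, tightness of $M_n$ is guaranteed if and only if $\kappa>2$.
* For $1<\kappa<\infty$, the worst factor by which a small nominal error probability can be multiplied is $\Delta/(1-e^{-\Delta})$.
* For fixed $x$ and large $\kappa$, the worst limiting errors in $\Lambda(x)$ are $\pm\pi\kappa^{-1/2}\Lambda'(x)+O(\kappa^{-5/8})$.

All of these results concern the grid $\{x_i\}$, as does the limit law in [14]. The continuous maximum, studied for independent data in [3], is not treated. Section 2 fixes notation, and Sections 3 and 4 contain the main theorems. The estimate of large deviations on which they rest is proved last, in Section 5.

We know of no earlier work on the limit law of $M_n$ under limited independence. The closest is [2], where independence of more than logarithmic order is shown to preserve the Poisson limit for the "tribes" function. There each rare event depends on logarithmically many bits, whereas each $Y_i$ depends on the whole sample. For a single sum, [2] and [6] give additive errors of order about $k^{-1/2}$, which are too large at probabilities of order $1/\tau$. Tail bounds are given in [12], and [4] and [5] show them to be sharp up to constant factors in the exponent. Examples with lattice support appear in [5].

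Several ideas are borrowed. The use of the Christoffel function comes from the classical moment problem, as in [2]. Our way of passing from $k/2$-wise to $k$-wise independence is related to Lemma 22 of [2]. Lemma 3.2 is a discrete form of Bargmann's transform [1]. Point processes whose correlations agree on band-limited functions were studied, in another setting, in [10].

**2. Preliminaries.** We assume that $f$ is positive and satisfies a Lipschitz condition of order $\alpha\in(0,1]$ on a neighborhood of $[-1,1]$. The kernel $G\ge0$ is bounded and measurable, $\int G(x,y)\,dy=1$, and $G(x,y)=0$ for $|y|\ge\frac12$. Also $\tau\to\infty$ and $\tau^\gamma=o(n)$, $\gamma>1$. If in addition $n=O(\tau^\beta)$ with $\beta<1+2\alpha$, then $Ef_n$ may be replaced by $f$ in (1.2), since this changes each $z_i$ by $o(1)$.

We have $w^2\sim2\log\tau$. Our norming is equivalent to (4.2) of [14] once $\log2\pi$ there is read as $\log4\pi$. Changing $k$ by one does not affect $\kappa$, so we take $k$ even. The letters $c,C$ denote positive constants independent of $n$.

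We may write $Y_i=n^{-1/2}\sum_l(\varphi_i(X_l)-E\varphi_i)$. The function $\varphi_i$ vanishes outside the *cell* $|x-x_i|<1/(2\tau)$, the cells are disjoint, and uniformly in $i$

$$0\le\varphi_i\le C\tau^{1/2},\qquad E\varphi_i\le C\tau^{-1/2},\qquad E\varphi_i^2=1+O(\tau^{-\alpha}).\tag{2.1}$$

Fourier transforms are normalized by $h(z)=\int\hat h(s)e^{is'z}ds$, and the *spectrum* of $h$ is the support of $\hat h$. Fix an even Schwartz function $\chi\ge0$ with $\int\chi=1$, whose transform is positive on $(-1,1)$ and zero elsewhere. Testing against translates of a dilate of $\chi$ shows that

$$\sup_t\lambda([t,t+1])\le C(r),\qquad\lambda\in\mathcal L(r).\tag{2.2}$$

By Poisson summation, mass $2\pi/r$ at each point of a lattice of span $2\pi/r$ defines a member of $\mathcal L(r)$.

Let $e_x(z)=e^{-z}1\{z\ge x\}$. Graham and Vaaler [8] constructed, for each $r>0$, continuous integrable functions $h^r_\pm$ with spectrum in $[-r,r]$ such that

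$$h^r_-\le e_x\le h^r_+,\qquad \int h^r_+=\frac{a\,e^{-x}}{1-e^{-a}},\qquad\int h^r_-=\frac{a\,e^{-x}}{e^{a}-1},\qquad a=\frac{2\pi}r.\tag{2.3}$$

Thus $\int(h^r_+-h^r_-)=ae^{-x}$.

Suppose that $k/\log\tau\to\kappa\in(1,\infty)$. Fix $\epsilon\in(0,1)$ so that $p(1+\epsilon)^2<\kappa$ for all integers $p<\kappa$. For such $p$ define a symmetric positive measure on $R^p$ by

$$\rho_{n,p}(h)=E\sum e^{z_{i_1}+\dots+z_{i_p}}\,h(z_{i_1},\dots,z_{i_p})\,1\{\max_j|z_{i_j}|\le\epsilon w^2\},\tag{2.4}$$

where the sum is over ordered $p$-tuples of distinct indices.

LEMMA 2.1. *Let $k/\log\tau\to\kappa\in(1,\infty)$. For every sequence of $k$-wise independent samples:*

(i) $P(M_n>\epsilon w^2)\to0$.

(ii) *If $p<\kappa$, and $h$ is continuous and integrable on $R^p$ with spectrum in the open ball $|s|^2<\kappa-p$, then $\rho_{n,p}(h)\to\int h$.*

(iii) $\limsup_n\sup_t\rho_{n,1}([t,t+1])<\infty$.

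PROOF. By (2.1), Theorem 5.1 applies to $S=(\pm Y_{i_1},\dots,\pm Y_{i_p})'$, uniformly in the indices and signs. By (5.1), the probability in (i) is at most
$$N\exp\{-\min(\tfrac12(1+\epsilon)^2w^2,\,k)+o(k)\},$$
which tends to zero.

For (ii), let $\mathbf 1=(1,\dots,1)'$, $z=w(S-w\mathbf 1)$ and $\zeta=w(\mathbf 1+is)$. Then
$$e^{\mathbf 1'z}h(z)=\int\hat h(s)\,e^{\zeta'S}\,e^{-w^2(p+i\mathbf 1's)}\,ds .$$
On the spectrum of $h$, the ratio $|\zeta|^2/2k$ stays below a constant less than one. Hence (5.2) gives

$$\begin{aligned}E[e^{\mathbf 1'z}h(z);|S|^2\le2k]&=e^{-pw^2/2}\int\hat h(s)\big\{e^{-w^2|s|^2/2}(1+o(1))+O(e^{-ck})\big\}ds\\&=(\phi(w)/w)^p\Big(\int h+o(1)\Big).\end{aligned}\tag{2.5}$$

The ball $|S|^2\le2k$ contains the cube $\max_j|S_j-w|\le\epsilon w$ for large $n$. Outside this cube,
$$e^{\mathbf 1'z}=e^{-pw^2/2+|S|^2/2-|S-w\mathbf 1|^2/2}\le e^{-(p+\epsilon^2)w^2/2}\,e^{|S|^2/2}.$$
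By (5.1) we may therefore replace the ball by the cube in (2.5). Summing over the $2^p$ signs and the $N^p(1+o(1))$ tuples proves (ii).

The bounds just used involve only $|\hat h|$ and $\sup|h|$. So $\rho_{n,1}$ is uniformly bounded on the translates of a dilate of $\chi$, which gives (iii). QED

By (i) and (iii), $\limsup P(M_n\ge x)\le Ce^{-x}$. Thus convergence in distribution of $\Pi_n$, in the vague topology on $R^1$, implies that $M_n$ converges in distribution to the largest point of the limit. This is taken to be $-\infty$ if there are no points.

**3. The mixed Poisson limits.**

THEOREM 3.1. *Assume the conditions of Section 2, let $k/\log\tau\to\kappa\in(1,\infty)$, and let $\lambda$ be a random locally finite measure on $R^1$. There are $k$-wise independent samples from $f$ for which $\Pi_n$ converges in distribution to the Cox process with intensity $e^{-z}\lambda(dz)$ if and only if*

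(a) *$\kappa>2$ and (1.3) holds; or*

(b) *$\kappa\le2$ and $E\lambda\le\lambda_1$ for some $\lambda_1\in\mathcal L((\kappa-1)^{1/2})$.*

PROOF. We begin with necessity. By Lemma 2.1(iii), $\rho_{n,1}$ converges vaguely along a subsequence to a measure $\lambda_1$, and the convergence extends to Schwartz test functions. By Lemma 2.1(ii), $\lambda_1\in\mathcal L((\kappa-1)^{1/2})$. Fatou's lemma gives $E\lambda\le\lambda_1$, which settles (b).

Let $\kappa>2$, take $0<r<(\kappa/2-1)^{1/2}$, and put $h_t(z)=r\chi(r(z-t))$. The spectrum of $h_t\otimes h_t$ lies in the ball $|s|^2<\kappa-2$, so $\rho_{n,2}(h_t\otimes h_t)\to1$. It follows that the numbers of points of $\Pi_n$ in bounded intervals have bounded second moments. They are therefore uniformly integrable, and $E\lambda=\lambda_1$. Using Fatou's lemma for pairs of points, we obtain
$$E\lambda(h_t)=1,\qquad E\lambda(h_t)^2\le1 .$$
So with probability one $\lambda(h_t)=1$ for all rational $t$. Such a $\lambda$ is bounded on unit intervals, uniformly in their position, and the identity then holds for all real $t$. Since $\hat h_0$ has no zero in $(-r,r)$, we get $\lambda\in\mathcal L(r)$. Letting $r$ increase proves (1.3).

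Sufficiency requires three lemmas. The set of attainable limit laws is closed, by a diagonal argument, and the law of a Cox process depends continuously on that of its intensity. So it is enough to treat the measures supplied by the first lemma.

LEMMA 3.1. *Under* (a) *or* (b), *$\lambda$ is a limit in distribution of measures $(1+u(z))\,dz$, where each $u$ is a real random function of the following kind. There is a constant $\epsilon_0>0$ with $u\ge-1+\epsilon_0$. The transforms of $\bar u=Eu$ and $v=u-\bar u$ are continuous and bounded by a constant. They vanish outside fixed compact subsets of $\{1+s^2>\kappa\}$ and $\{1+s^2>\kappa/2\}$, respectively.*

PROOF. Under (a), define $\lambda^\eta(A)=\lambda((1+\eta)A)/(1+\eta)$ for small $\eta>0$. This multiplies both gaps in (1.3) by $1+\eta$. With $\chi_\eta(z)=\eta^{-1}\chi(z/\eta)$, put
$$u(z)=(1-\eta)\,\frac{\chi(\eta^2z)}{\chi(0)}\,\big((\lambda^\eta*\chi_\eta)(z)-1\big).\tag{3.1}$$
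Since $0\le\chi\le\chi(0)$, we have $u\ge-1+\eta$. By (2.2), $\int|u|$ is bounded by a constant. The convolution makes the spectrum compact, and the multiplication reduces a gap by at most $\eta^2$. The map $\lambda\mapsto u$ is affine, so $\bar u$ is obtained from $E\lambda$ in the same way. Finally, $(1+u)\,dz\to\lambda$ vaguely as $\eta\to0$.

Under (b), first restrict $\lambda$ to $[-A,A]$, and replace it by zero if its mass there exceeds $A'$. This preserves $E\lambda\le\lambda_1$. Next, with a small probability $\eta'$ and independently of $\lambda$, replace the result by $E\lambda+(\lambda_1-E\lambda)/\eta'$. These changes are arbitrarily small in distribution. The new measure has mean $\lambda_1$ and satisfies a bound of the form (2.2), so we may apply (3.1).

It remains only to remove a neighborhood of $s=0$ from the spectrum of $v$. Multiply $\hat v(s)$ by $1-\psi(s/r)$, where $\psi$ is smooth, even, compactly supported and equal to one near zero. This preserves $Ev=0$ and changes $u$ by $O(r)$ uniformly. QED

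The next lemma shows that a wave packet of large position or frequency is almost invisible to any few of the signs in a weighted sum.

LEMMA 3.2. *Let $\sigma_1,\dots,\sigma_J$ be independent symmetric signs. Let $Z=\sum a_j\sigma_j$, where $\sum a_j^2=1$ and $|a_j|\le a\le1$. Let $d\ge1$ be an integer and $\eta>0$. For $\zeta=x+iy$ with $|\zeta|^2\ge2(1+\eta)d$ there is a function $\Gamma_{\zeta,d}$ of the signs, continuous in $\zeta$, whose conditional expectation given any $d$ of the signs is zero, and for which*

$$\big|\Gamma_{\zeta,d}-e^{-(Z-x)^2/2+iy(Z-x)}\big|\le Ca(1+|\zeta|^3)+(d+1)e^{-d(\eta-\log(1+\eta))/2}.\tag{3.2}$$

*Here $C$ is an absolute constant.*

PROOF. Let $Q(t)=\prod_j(1+ta_j\sigma_j)$ and
$$A(\zeta)=(2\pi)^{-1/2}\int Q(is)\,e^{-(s+i\zeta/2)^2}ds=(2\pi)^{-1/2}\int Q(\zeta/2+is)\,e^{-s^2}ds,$$
the second form coming from a shift of contour. It shows that $A(\zeta)=\sum_lA_l\zeta^l$ is a polynomial, and that $A_l$ is a linear combination of products of at least $l$ distinct signs.

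For real $s$,
$$|Q(is)|\le e^{s^2/2},\qquad|Q(is)-e^{isZ+s^2/2}|\le Ca|s|^3e^{s^2/2}.$$
The second bound follows by expanding the logarithm if $a|s|^3\le\frac18$, and from the first bound otherwise. Also
$$e^{s^2/2}\,|e^{-(s+i\zeta/2)^2}|=e^{|\zeta|^2/4-(s-y)^2/2}.$$
The first form of $A$ therefore gives $|A(\zeta)|\le e^{|\zeta|^2/4}$ for all $\zeta$, and
$$\big|e^{-|\zeta|^2/4-ixy/2}A(\zeta)-e^{-(Z-x)^2/2+iy(Z-x)}\big|\le Ca(1+|\zeta|^3).$$

Cauchy's inequality on the circle $|\zeta|^2=2d$ gives $|A_l|\le e^{d/2}(2d)^{-l/2}$. Writing $|\zeta|^2=2dt$ with $t\ge1+\eta$, we find
$$e^{-|\zeta|^2/4}\Big|\sum_{l\le d}A_l\zeta^l\Big|\le(d+1)e^{-d(t-1-\log t)/2}.$$
So $\Gamma_{\zeta,d}=e^{-|\zeta|^2/4-ixy/2}\sum_{l>d}A_l\zeta^l$ has the required properties. QED

To use Lemma 3.2 we must find such signs in an independent sample. Fix $u$ as in Lemma 3.1. Let $L=[\tau^\theta]$ and $J=L^4$, where $\theta>0$ is sufficiently small in terms of $\alpha$, $\gamma$, $\kappa$ and the compact sets in that lemma.

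Divide the cells into *blocks* of between $L$ and $2L$ cells. Block $b$ has probability $\pi_b$ of exact order $L/\tau$. The *label* of an observation is the block containing it, if there is one. Call the labels *good* if the number $n_b$ of observations in each block satisfies
$$|n_b-n\pi_b|\le(n\pi_b)^{1/2}\log\tau .$$
By Bernstein's inequality, this has probability tending to one.

Given good labels, split the observations of block $b$ into $J$ groups, whose sizes $n_{bj}$ differ by at most one. Thus $n_{bj}\ge c\tau^{\gamma-1}L^{-3}$. For $i\in b$ put
$$T_{ij}=(\pi_b/n_{bj})^{1/2}\sum_{l\in\text{group }j}\big(\varphi_i(X_l)-E\varphi_i/\pi_b\big).$$
Given the labels, $(T_{ij})_{i\in b}$ is a normalized sum of independent, identically distributed, centered vectors of length at most $CL^{1/2}$. Its covariance is $\operatorname{diag}(E\varphi_i^2)-mm'$, where $m_i=\pi_b^{-1/2}E\varphi_i=O(L^{-1/2})$.

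We use the following theorem of Zhai [15]. A normalized sum of $\nu$ such vectors in $R^D$, each of length at most $B$, can be coupled to the normal vector with the same covariance so that the root mean square distance is at most $5D^{1/2}B(1+\log\nu)\nu^{-1/2}$. Here that bound is $O(L^{-1/2})$.

Add to the normal vector the product of $m$ and an independent standard normal variable, and divide coordinate $i$ by $(E\varphi_i^2)^{1/2}$. We obtain independent standard normal variables $\eta_{ij}$, $i\in b$, with
$$\|T_{ij}-\eta_{ij}\|_2=O(L^{-1/2}).\tag{3.3}$$
A group of observations together with its normal variables will be called a *unit*. The units are constructed independently given the labels, and we call the resulting model the *reference experiment*.

Call the $|\eta_{ij}|$ the *magnitudes*, and put
$$V_i=J^{-1}\sum_j\eta_{ij}^2,\qquad a_{ij}=|\eta_{ij}|(JV_i)^{-1/2},\qquad\sigma_{ij}=\operatorname{sgn}\eta_{ij},\qquad Z_i=\sum_ja_{ij}\sigma_{ij}.$$
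The magnitudes are *good* if $|V_i-1|\le J^{-1/3}$ and $a_{ij}\le J^{-1/3}$ for all $i,j$. This too has probability tending to one. Given the labels and magnitudes, the $\sigma_{ij}$ are independent symmetric signs.

LEMMA 3.3. *Consider a new law which agrees with the reference experiment when the labels are not good. Suppose it also preserves the joint law of the labels, the magnitudes, the observations outside the blocks, and any $k$ units. Then the sample is $k$-wise independent, and $w\max_i|Y_i-Z_i|\to0$ in probability.*

PROOF. Any $k$ observations belong to at most $k$ units, which proves the first assertion.

Given good labels, put $\beta_{bj}=(Jn_{bj}/n\pi_b)^{1/2}=1+O(L^{-1/2})$ and $R_{ij}=\beta_{bj}T_{ij}-\eta_{ij}$. For $i\in b$,
$$Y_i=V_i^{1/2}Z_i+J^{-1/2}\sum_jR_{ij}+m_i\frac{n_b-n\pi_b}{(n\pi_b)^{1/2}} .$$
The last term is $O(L^{-1/2}\log\tau)$.

Rosenthal's inequality [11] states that
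$$\Big\|\sum\xi_j\Big\|_p\le C_p\Big\{\Big(\sum E\xi_j^2\Big)^{1/2}+\Big(\sum E|\xi_j|^p\Big)^{1/p}\Big\}$$
for independent centered variables and $p\ge2$. It shows first that $\|R_{ij}\|_p\le C_p$. Combined with (3.3), it then shows that in the reference experiment
$$\Big\|J^{-1/2}\sum_jR_{ij}\Big\|_p\le C_p(L^{-1/2}+J^{1/p-1/2})=O(L^{-1/2}),\qquad p\ge4 .$$
For even $p\le k$ this moment is the same under the new law. Take a fixed even $p>4/\theta$. By Markov's inequality, all $N$ of these sums are at most $L^{-1/4}$ in absolute value with probability tending to one. Finally, $\max|Y_i|\le2w$ with probability tending to one by Lemma 2.1(i), and $V_i=1+O(J^{-1/3})$ for good magnitudes. QED

We now complete the proof of the theorem. Draw $u$ independently of the reference experiment. For good labels and magnitudes, apply Lemma 3.2 to the signs of cell $i$. With $\zeta=w(1+is)$, define
$$g_i=\operatorname{Re}\int\hat{\bar u}(s)\,(\Gamma_{\zeta,k}+\Gamma_{-\zeta,k})\,ds+\operatorname{Re}\int\hat v(s)\,(\Gamma_{\zeta,k/2}+\Gamma_{-\zeta,k/2})\,ds .$$
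The lemma applies because $|\zeta|^2/2k\to(1+s^2)/\kappa$, and the two spectra lie in the sets stated in Lemma 3.1. The right side of (3.2) is $O(L^{-4/3}w^3+ke^{-ck})$, which is $o(1/L)$ for small $\theta$. Consequently, uniformly,

$$g_i=u\big(w(|Z_i|-w)\big)\,e^{-(|Z_i|-w)^2/2}+o(1/L).\tag{3.4}$$

Given $u$, the conditional mean of $g_i$ given any $k/2$ signs is zero. Since $Ev=0$, the average of $g_i$ over $u$ has conditional mean zero given any $k$ signs.

Call cell $i$ *high* if $|Z_i|>w/2$, and put

$$D_b=1+\sum_{i\in b}g_i\,1\{\text{no other cell of }b\text{ is high}\}.\tag{3.5}$$

If no cell of $b$ is high, then $D_b=1+o(1)$ by (3.4), since $Le^{-w^2/8}\to0$. If cell $i$ alone is high, then $D_b=1+g_i$. If two or more are high, then $D_b=1$. As $u\ge-1+\epsilon_0$, it follows that $0\le D_b\le C$ for large $n$. The new law is defined by the density $\prod_bD_b$ when the labels and magnitudes are good, and by the density one otherwise.

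To verify the hypothesis of Lemma 3.3, condition on the labels, the magnitudes, the observations outside the blocks, and at most $k$ units. The remaining signs are independent and symmetric. Given $u$, the $D_b$ are independent, and in each term of (3.5) the indicator is independent of $g_i$. Hence $D_b$ has conditional mean one for every block containing at most $k/2$ of the chosen units. At most one block contains more, and for that block the conditional mean is one after averaging over $u$. So $\prod D_b$ has conditional mean one, as required.

It remains to find the limit of the points $z_i'=w(|Z_i|-w)$. Condition on $u$ and on good labels and magnitudes. Their joint law is unchanged, and the blocks are then independent.

Feller's form of Cramér's theorem [7] applies to a sum of independent centered variables bounded by $a$, with total variance one. It states that the probability of exceeding $t\ge0$ is asymptotic to the normal tail when $a(1+t^3)\to0$. Thus, in the reference experiment,
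$$NP(z_i'>z)\to e^{-z}\quad\text{uniformly in }i .$$
Also, by Hoeffding's inequality, each cell is high with probability at most $2e^{-w^2/8}=o(1/L)$.

Let $\psi\ge0$ be continuous with compact support. The event that block $b$ has a point in the support of $\psi$ and also a second high cell has probability $o(L/N)$, under either law. So (3.4) and (3.5) show that under the new law
$$E\Big[1-\exp\Big(-\sum_{i\in b}\psi(z_i')\Big)\Big]=\frac{|b|}N\Big\{\int(1-e^{-\psi(z)})(1+u(z))e^{-z}dz+o(1)\Big\},$$
where $|b|$ is the number of cells in $b$. Multiplying over the blocks and averaging over $u$ gives the Laplace functional of the Cox process with intensity $e^{-z}(1+u(z))\,dz$. By Lemma 3.3, $\Pi_n$ has the same limit. QED

We note two examples. For any $\kappa\in(1,\infty)$ and any $t$, let $\lambda$ put mass $\Delta=2\pi(\kappa-1)^{-1/2}$ at each point $t+j\Delta$. Then $M_n$ converges to a variable $M$ carried by this lattice, with

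$$P(M\le t+j\Delta)=\exp\Big(-\frac{\Delta}{e^\Delta-1}\,e^{-t-j\Delta}\Big).\tag{3.6}$$

For $\kappa>2$ we may instead take the coarser lattice of span $2\pi(\kappa/2-1)^{-1/2}$ and shift it uniformly at random. The limit of $\Pi_n$ then has the same mean measure as under independence, although each of its realizations lies on a lattice.

**4. The distribution of the maximum.** For $1<\kappa<\infty$, let $F^-_\kappa(x)$ be the infimum of $\liminf P(M_n<x)$ over all sequences of $k$-wise independent samples from $f$ with $k/\log\tau\to\kappa$. Let $F^+_\kappa(x)$ be the supremum of $\limsup P(M_n<x)$ over the same sequences.

THEOREM 4.1. *Assume the conditions of Section 2, let $1<\kappa<\infty$, and put $\Delta=2\pi(\kappa-1)^{-1/2}$.*

(i) *If $\kappa>2$, then $F^+_\kappa(x)\to0$ as $x\to-\infty$. If $\kappa\le2$, then $F_\kappa^+(x)=1$ for all $x$.*

(ii) *As $x\to\infty$, $e^x(1-F^-_\kappa(x))\to\Delta/(1-e^{-\Delta})$. If $\kappa>2$, then also $e^x(1-F^+_\kappa(x))\to\Delta/(e^\Delta-1)$.*

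(iii) *For fixed $x$, as $\kappa\to\infty$,*
$$F^\pm_\kappa(x)=\Lambda(x)\pm\pi\kappa^{-1/2}\Lambda'(x)+O(\kappa^{-5/8}).$$

PROOF. By Lemma 2.1(i) we may discard all points outside $[-\epsilon w^2,\epsilon w^2]$. We write $\rho_p$ for $\rho_{n,p}$.

(i) For $\kappa\le2$, take $\lambda=0$ in Theorem 3.1. For $\kappa>2$, let $h(z)=r\chi(rz)$ with $0<r<(\kappa/2-1)^{1/2}$. For $A>0$ put
$$W=\sum_ie^{z_i}h(z_i+2A)\,1\{|z_i+2A|\le A\}.$$
We have
$$h(z)(1-z^2/A^2)\le h(z)1\{|z|\le A\}\le h(z),$$
and the two outer functions have spectrum in $[-r,r]$. Lemma 2.1 therefore gives $\liminf EW\ge1-C/A^2$. Each term of $W$ is at most $Ce^{-A}$, so the same lemma gives $\limsup EW^2\le1+Ce^{-A}$. Since
$$P(M_n\ge-3A)\ge P(W>0)\ge(EW)^2/EW^2,$$
we conclude that $F^+_\kappa(-3A)=O(A^{-2})$.

(ii) Apply (3.6) with a lattice point just to the right of $x$, and then with one just to the left. This gives

$$F^-_\kappa(x)\le\exp\Big(-\frac{\Delta e^{-x}}{1-e^{-\Delta}}\Big),\qquad F^+_\kappa(x)\ge\exp\Big(-\frac{\Delta e^{-x}}{e^\Delta-1}\Big).\tag{4.1}$$

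In the other direction,
$$\rho_1(e_x)-\tfrac12\rho_2(e_x\otimes e_x)\le P(M_n\ge x)\le\rho_1(e_x),$$
where the left inequality is used only for $\kappa>2$. Bound $\rho_1(e_x)$ on both sides by Lemma 2.1 and (2.3), and let $r$ increase to $(\kappa-1)^{1/2}$. For $\kappa>2$, (2.3) with a small $r$ gives $\limsup\rho_2(e_x\otimes e_x)\le Ce^{-2x}$. Together with (4.1), these bounds prove (ii).

(iii) By (4.1), only a lower bound for $F^-_\kappa$ and an upper bound for $F^+_\kappa$ are needed. Let $q$ be an odd integer within two of $\log\kappa$, and put
$$r_0=\kappa^{3/8},\qquad r_1=(\kappa-\kappa^{7/8})^{1/2}.$$
For large $\kappa$ we have $r_1^2+qr_0^2<\kappa-q-1$. Lemma 2.1 thus applies to tensor products of at most $q+1$ factors, when one factor has spectrum in $[-r_1,r_1]$ and the others have spectrum in $[-r_0,r_0]$. In what follows, $O$-terms are bounds after $n\to\infty$, with constants depending only on $x$.

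Let $h=h^{r_0}_+$, $D=h^{r_0}_+-h^{r_0}_-$ and $H_\pm=h^{r_1}_\pm$. Then
$$0\le e_x\le h,\qquad h-e_x\le D,\qquad\int D=O(1/r_0).$$
With $\rho_0=1$, define
$$T(g)=\sum_{p=0}^q\frac{(-1)^p}{p!}\rho_p(g^{\otimes p}),\qquad T'(g;v)=\sum_{p=1}^q\frac{(-1)^{p-1}}{(p-1)!}\rho_p(v\otimes g^{\otimes(p-1)}).$$
By Bonferroni's inequalities, $P(M_n<x)$ differs from $T(e_x)$ by at most $\rho_{q+1}(h^{\otimes(q+1)})/(q+1)!$, which is $O(1/\kappa)$.

The functional $v\mapsto T'(e_x;v)$ is positive. Indeed, it equals
$$E\sum_ie^{z_i}v(z_i)\sum_{j=0}^{q-1}(-1)^j\binom{\nu_i}{j},$$
where $\nu_i$ is the number of other points in $[x,\infty)$, and the inner sum is non-negative because $q-1$ is even.

Expanding tensor powers and using the symmetry of $\rho_p$, we have
$$\big|\rho_p(h^{\otimes p})-\rho_p(e_x^{\otimes p})-p\,\rho_p((h-e_x)\otimes e_x^{\otimes(p-1)})\big|\le\binom p2\rho_p(D\otimes D\otimes h^{\otimes(p-2)}),$$
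$$\big|\rho_p\big(v\otimes(h^{\otimes(p-1)}-e_x^{\otimes(p-1)})\big)\big|\le(p-1)\,\rho_p(|v|\otimes D\otimes h^{\otimes(p-2)}).$$
Use the second inequality with $v=h-H_\pm$, for which $|v|\le D+H_+-H_-$. Summing over $p$ gives
$$T(e_x)=T(h)+T'(e_x;h-e_x)+O(r_0^{-2}),$$
$$T'(e_x;h-H_\pm)=T'(h;h-H_\pm)+O(r_0^{-2}).$$
By positivity, $T'(e_x;h-e_x)$ lies between $T'(e_x;h-H_+)$ and $T'(e_x;h-H_-)$. By Lemma 2.1,
$$T(h)+T'(h;h-H_\pm)=e^{-\int h}\Big(1+\int h-\int H_\pm\Big)+O(1/\kappa)=e^{-\int H_\pm}+O(r_0^{-2}).$$
Therefore
$$e^{-\int H_+}-O(\kappa^{-3/4})\le F^-_\kappa(x)\le F^+_\kappa(x)\le e^{-\int H_-}+O(\kappa^{-3/4}).$$
Finally, $\int H_\pm=e^{-x}(1\pm\pi\kappa^{-1/2}+O(\kappa^{-5/8}))$ by (2.3). QED

THEOREM 4.2. *Assume the conditions of Section 2, and let $k=k(n)\le n$. Then $P(M_n<x)\to\Lambda(x)$ for all $x$ and all sequences of $k$-wise independent samples from $f$ if and only if $k/\log\tau\to\infty$.*

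PROOF. If $k/\log\tau\to\infty$, then for every fixed $\kappa$ the samples are eventually $[\kappa\log\tau]$-wise independent, and Theorem 4.1(iii) applies. Otherwise $k\le[\kappa\log\tau]$ along a subsequence, for some finite $\kappa>1$. Along that subsequence the limit (3.6) can be attained. QED

**5. Large deviations.** We now prove the result used in Lemma 2.1. It says that $k$-wise independence determines the truncated Laplace transform of a sum throughout a complex ball of radius nearly $(2k)^{1/2}$. Below, $|\cdot|$ is the Euclidean or Hermitian norm, and $\zeta'y=\sum\zeta_jy_j$ without conjugation.

THEOREM 5.1. *Fix $p$. For each $n$, let $\xi_1,\dots,\xi_n$ be identically distributed, $k$-wise independent random vectors in $R^p$, where $k\to\infty$ is even. Suppose that they have mean zero and covariance $I+o(1/k)$, and that $|\xi_l|\le c_n$ with $c_n^2k^3=o(n)$. Put $S=n^{-1/2}\sum\xi_l$. Then*

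$$E\exp\{\min(\tfrac12|S|^2,k)\}\le e^{o(k)}.\tag{5.1}$$

*Moreover, for each $\eta\in(0,1)$ there is a $c>0$ such that, uniformly for complex $\zeta$ with $|\zeta|^2\le2(1-\eta)k$,*

$$E[e^{\zeta'S};|S|^2\le2k]=e^{\zeta'\zeta/2}(1+o(1))+O\big(e^{|\operatorname{Re}\zeta|^2/2-ck}\big).\tag{5.2}$$

PROOF. Let $P_0$ and $E_0$ refer to independent $\xi_l$. Polynomials in $S$ of degree at most $k$ have the same mean under $E$ and $E_0$. Apply Bernstein's inequality in the directions of a fixed finite net on the unit sphere, and then let the mesh of the net decrease. This gives, uniformly in $t\ge0$,

$$P_0(|S|\ge t)\le\exp\{-\tfrac12t\min(t,6k^{1/2})+o(k)\}.\tag{5.3}$$

Let $H_l$ be the monic Hermite polynomials for the weight $\phi$ ([13], Chapter 5), and put $\psi_l=H_l/(l!)^{1/2}$. We use the inequality $\psi_l(t)^2\le e^{t^2/2}$ of [9].

For $l\le t^2/4$ and $t>0$, induction in the recurrence $H_{l+1}=tH_l-lH_{l-1}$ gives

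$$\tfrac12\{t+(t^2-4l)^{1/2}\}\le H_{l+1}(t)/H_l(t)\le t.\tag{5.4}$$

Hence, for $j\ge1$ and $t\ge2j^{1/2}$,
$$\log H_j(t)^2\ge2\int_0^j\log\{j^{1/2}+(j-s)^{1/2}\}\,ds=j\log j+j .$$
Since $j!\le j^{j+1}e^{1-j}$, it follows that

$$\psi_j(t)^2\ge e^{2j-1}/j,\qquad t\ge2j^{1/2}.\tag{5.5}$$

For a multi-index $\beta$ let $\psi_\beta(y)=\prod_i\psi_{\beta_i}(y_i)$ and $|\beta|=\sum\beta_i$. Put
$$K_j(y)=\sum_{|\beta|\le j}\psi_\beta(y)^2,\qquad K=K_{k/2}.$$
The function $K_j$ is the diagonal of the reproducing kernel for polynomials of degree at most $j$ under the standard normal law. It is therefore invariant under rotations. Evaluating it at $(|y|,0,\dots,0)$ gives

$$\max_{l\le j}\psi_l(|y|)^2\le K_j(y)\le(j+1)^p\max_{l\le j}\psi_l(|y|)^2.\tag{5.6}$$

We need three consequences.

First, (5.5) with $j=\min([|y|^2/4],k/2)$, together with $K\ge1$, yields

$$K(y)\ge(Ck)^{-1}\exp\{\min(\tfrac12|y|^2,k)\}.\tag{5.7}$$

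Second, for $t^2\ge2k$ and $1\le l\le k/2$, (5.4) gives $\psi_l(t)^2/\psi_{l-1}(t)^2\ge k/(2l)$. With $j=[(1-\eta/2)k/2]$, it follows that for large $k$

$$K_j(y)\le e^{-ck}K(y),\qquad|y|^2\ge2k.\tag{5.8}$$

Third, for the same $t$ and $l$,
$$\psi_l(t)^2\le t^{2l}/l!\le(t^2/k)^{k/2}e^k\le e^{tk^{1/2}}.$$
Use this bound for $|S|>6k^{1/2}$, and use $\psi_l(t)^2\le e^{t^2/2}$ elsewhere. Integrating against (5.3) gives

$$EK(S)=E_0K(S)\le e^{o(k)}.\tag{5.9}$$

Now (5.1) follows from (5.7) and (5.9).

For (5.2), put $\mu=\zeta/2$ and
$$R(y)=\exp(\mu'y-\tfrac12\mu'\mu-\tfrac12|\mu|^2)=e^{-|\mu|^2/2}\sum_\beta\frac{\mu^\beta}{(\beta!)^{1/2}}\psi_\beta(y).$$
Then $R^2$ is $e^{\zeta'y}$ times a constant of modulus $e^{-|\operatorname{Re}\zeta|^2/2}$, and $|R(y)|\le e^{|y|^2/4}$.

Let $R_j$ be the part of the series with $|\beta|\le j$. The squared moduli of the coefficients with $|\beta|=l$ sum to the Poisson probability $\pi_l$ with mean $|\mu|^2\le(1-\eta)k/2$. By Schwarz's inequality and (5.6), $|R_j|^2\le K_j$ and
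$$|R(y)-R_j(y)|\le e^{|y|^2/4}\sum_{l>j}\pi_l^{1/2}(l+1)^{p/2}\le e^{|y|^2/4-ck}.$$
Use this and (5.7) inside the ball $|y|^2\le2k$, and use (5.8) outside it. After decreasing $c$, we obtain for all $y$

$$\big|R(y)^2\,1\{|y|^2\le2k\}-R_j(y)^2\big|\le e^{-ck}K(y).\tag{5.10}$$

Both $R_j^2$ and $K$ have degree at most $k$. By (5.9) and (5.10), the means of $R(S)^21\{|S|^2\le2k\}$ under $E$ and $E_0$ therefore differ by $O(e^{-ck})$, again with a smaller $c$.

Under $E_0$ the truncation can be removed with an error of the same form. Indeed, with $a=|\operatorname{Re}\zeta|\le(2(1-\eta)k)^{1/2}$ we have $|R(y)|^2\le e^{a|y|-a^2/2}$, and (5.3) gives
$$E_0[|R(S)|^2;|S|^2>2k]\le\exp\{-\tfrac12((2k)^{1/2}-a)^2+o(k)\}.$$
Finally, Taylor's theorem and the hypotheses give
$$E_0e^{\zeta'S}=\exp\{\tfrac12\zeta'\zeta+o(1)+O(|\zeta|^3c_nn^{-1/2})\}=e^{\zeta'\zeta/2}(1+o(1)).$$
This proves (5.2). QED
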